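\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Convergence Rates for Minimax Optimization Problems over Compact Subsets of Infinite-Dimensional Spaces}
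\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can be modeled as a convex-concave minimax problem over compact convex sets of functions and probability measures. For this problem, Furuya, Okuda, Suetake and Sawada proved the rate $O(\log N/\sqrt N)$ after $N$ gradient evaluations. We show that compactness allows much more. Under weaker assumptions, a cutting-plane variant of the extragradient method has duality gap $o(N^{-1/2})$ on every compact convex domain, and $o(N^{-1})$ if the gradient is Lipschitz. If the entropy numbers of the domain are $O(n^{-\alpha})$ with $\alpha\ne1/2$, the rates become $O(N^{-1/2-\alpha})$ and $O(N^{-1-2\alpha})$, with no logarithmic factor. These rates are optimal among deterministic first-order methods whenever both players' sets have entropy numbers of order $n^{-\alpha}$ with $\alpha>1/2$. On ellipsoids they are attained and optimal for every $\alpha>0$. We apply the results to generative adversarial networks and domain adaptation.
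\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \citep{goodfellow} and adversarial methods for unsupervised domain adaptation (UDA) \citep{ganin} train a model against a critic. If the networks are replaced by the functions and distributions that they represent, training becomes a minimax problem in infinite dimensions \citep{chu}. \citet{furuya} analyzed this problem over compact convex sets equipped with Hilbertian norms. Their main theorem in the convex-concave setting (Theorem~10) states that $N$ steps of averaged gradient descent-ascent give the optimal value up to an error $O(\log N/\sqrt N)$.

Classical methods give $O(N^{-1/2})$ for bounded gradients and $O(N^{-1})$ for Lipschitz gradients, and these rates are usually called optimal. However, the matching lower bounds use Euclidean balls of a fixed radius whose dimension grows with $N$. No compact set contains all of these balls. We therefore ask for the best rate on a \emph{given} compact domain.

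We answer in terms of the entropy numbers $e_n$ of the domain, where $e_n$ is the smallest radius for which $2^n$ balls cover it. Roughly speaking, the diameter in the classical bounds can be replaced by $e_n$ with $n$ proportional to $N$. The method maintains a convex set of strategies that might still be profitable deviations. An extragradient step removes a ball around a center of this set. We construct a center for which each removal decreases a potential by a constant factor, whatever the dimension.

\medskip
\noindent{\bf Contributions}
\begin{itemize}
\item[(A)] We improve Theorem~10 of \citet{furuya} to $o(N^{-1/2})$ on every compact convex domain, and to $O(N^{-1/2-\alpha})$ when $e_n=O(n^{-\alpha})$ and $\alpha\ne1/2$. The bounds hold for the duality gap and need no smoothness. For Lipschitz gradients, the same method with the same parameters gives $o(N^{-1})$ and $O(N^{-1-2\alpha})$ (Section~\ref{sec:upper}).
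\item[(B)] We prove matching lower bounds, already for the error in the objective value. For $\alpha>1/2$ they hold for all convex sets with $e_n\asymp n^{-\alpha}$ (Section~\ref{sec:lower}).
\item[(C)] We compute the rates for Lipschitz discriminators and for the set of all probability measures under a Sobolev maximum mean discrepancy (Section~\ref{sec:examples}).
\end{itemize}
Throughout, we count gradient evaluations. We do not bound the cost of computing the centers.

\section{Related Work}

The rate $N^{-1/2}$ for bounded gradients is classical \citep{ny,nedic}. For Lipschitz gradients, \citet{nemirovski} proved the rate $N^{-1}$ for a generalization of the extragradient method of \citet{korpelevich}; see \citet{ouyang} for lower bounds. In finite dimensions, the center of gravity method \citep{levin,newman} converges linearly at a speed that depends on the dimension. It extends to minimax problems through the accuracy certificates of \citet{nor}, which we also use.

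The closest results concern feasible sets that are much smaller than a ball. \citet{bullins} bound the complexity of Lipschitz convex minimization through the sequential fat-shattering dimension. For a Sobolev ball of smoothness $s$ in $d$ variables, their Proposition~13 gives $N^{-1/2-s/d}$ up to logarithms, provided that $s\le d/2$. \citet{mg} obtain efficient methods on $\ell_p$ balls by bounding the movement of centers of nested convex sets. \citet{loginov} use Steiner points on the $\ell_1$ ball and obtain, up to logarithms, $N^{-1}$ for nonsmooth minimization and $N^{-2}$ for Lipschitz monotone variational inequalities. In our notation, the exponents that these works reach for Hilbertian norms correspond to $\alpha\le1/2$. We treat minimax problems on general compact convex sets and cover all $\alpha>0$. As a special case, we obtain the Sobolev rate for every $s>0$ without logarithms. Table~\ref{tab} summarizes the comparison.

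\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Domain & Bounded gradient & Lipschitz gradient\\
\midrule
\citet{furuya} & compact & $O(N^{-1/2}\log N)$ & $O(N^{-1/2}\log N)$\\
Classical methods & bounded & $O(N^{-1/2})$ & $O(N^{-1})$\\
\citet{bullins} & Sobolev ball, $\alpha\le\frac12$ & $\widetilde O(N^{-1/2-\alpha})^\dagger$ & --\\
\citet{loginov} & $\ell_1$ ball & $\widetilde O(N^{-1})^\dagger$ & $\widetilde O(N^{-2})$\\
\midrule
Theorem~\ref{thm:main}(i) & compact & $o(N^{-1/2})$ & $o(N^{-1})$\\
Theorem~\ref{thm:main}(ii) & $e_n=O(n^{-\alpha})$, $\alpha\ne\frac12$ & $O(N^{-1/2-\alpha})$ & $O(N^{-1-2\alpha})$\\
Theorem~\ref{thm:main}(iii) & Sobolev balls, $\alpha>0$ & $O(N^{-1/2-\alpha})$ & $O(N^{-1-2\alpha})$\\
\bottomrule
\end{tabular}
\caption{Error after $N$ gradient evaluations. For Sobolev balls, $\alpha=s/d$. A dagger marks a result for minimization. The first row also assumes smoothness in each variable.}
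\label{tab}
\end{table}

Our proofs borrow several ideas. \citet{bubeck} cut nested convex bodies at the centroid of a padded body under a log-concave weight, and measure progress by the weighted volume. Our center is a relative of theirs that integrates over some directions and minimizes over the others. Our potential is bounded by the Wills functional, which \citet{mourtada} characterized by covering numbers and local Gaussian widths; Lemma~\ref{lem:wills} is a simple form of his upper bound. Local widths of convex hulls of nets were estimated, with logarithmic losses, by \citet{ms}. The hard objectives in our lower bounds are variants of the classical ones \citep{ny,ouyang}. Proposition~\ref{prop:geometry} is a form of the known comparison between entropy numbers and finite-dimensional projections above the exponent $1/2$ \citep{mp,pisier}; we prove the version that we need.

\section{Preliminary}

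Let $\cH$ be a real Hilbert space, and let $\bB(a,r)$ be its closed ball with center $a$ and radius $r$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\paragraph{Entropy Numbers and Widths}
For a totally bounded set $A\subset\cH$, let $h(A,r)$ be the natural logarithm of the least number of balls of radius $r$ that cover $A$. The entropy numbers and Kolmogorov widths are
\[
e_n(A):=\inf\{r: h(A,r)\le n\log2\},\qquad
d_n(A):=\inf_{\dim E\le n}\ \sup_{u\in A}\dist(u,E).
\]
If $A$ is compact and convex, the centers of a cover can be projected into $A$, the first infimum is attained, and $e_n(A)\to0$. For lower bounds we use
\[
m_n(A):=\sup\{r:\ \Pi(A)\text{ contains a ball of radius $r$ for some linear }\Pi:\cH\to\bR^n,\ \|\Pi\|\le1\}.
\]
For an ellipsoid with semi-axes of order $n^{-\alpha}$, all three quantities are of order $n^{-\alpha}$ \citep[see][Chapter~5]{pisier}. Also, $e_{2n}(A\times A')\le e_n(A)+e_n(A')$, and likewise for $d_n$.

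\paragraph{Gaussian Width}
If $A$ is a bounded subset of a finite-dimensional subspace $E$, put $w(A):=\bE\sup_{u\in A}\ip Gu$, where $G$ is a standard Gaussian vector in $E$. For general $A$, take the supremum over finite subsets. The width is additive under Minkowski sums and is unchanged by translations and convex hulls. We use the following standard facts, in which the constants are universal \citep{blm,vershynin}.
\begin{itemize}
\item[(G1)] If $A\subset\bB(0,s)$ is finite, then $w(A)\le s\sqrt{2\log|A|}$.
\item[(G2)] If $A\subset E\cap\bB(0,s)$, then $Y=\sup_{u\in A}\ip Gu$ has variance at most $s^2$, and $\log\bE e^Y\le w(A)+s^2/2$.
\item[(G3)] (Sudakov, Dudley) For $r>0$, we have $cr\sqrt{h(A,r)}\le w(A)\le C\int_0^\infty\sqrt{h(A,t)}\,dt$. If $A$ is finite, then also $w(A)\le Cr\sqrt{\log|A|}+C\int_r^\infty\sqrt{h(A,t)}\,dt$.
\item[(G4)] (Two-sided Chevet inequality) Let $\Xi$ be a standard Gaussian $k\times m$ matrix, and let $A\subset\bR^m\cap\bB(0,s)$. Then $\bE\|\Xi\|\le\sqrt k+\sqrt m$ and
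\[
\bE\sup_{\|y\|=1}\Big|\sup_{u\in A}\ip{\Xi u}y-w(A)\Big|\le Cs\sqrt k .
\]
\end{itemize}

\paragraph{Wills Functional}
For a compact set $Q\subset E$, with $m=\dim E$, and for $\tau>0$, put
\begin{equation}\label{eq:wills}
W_\tau(Q):=(2\pi\tau^2)^{-m/2}\int_E e^{-\dist(\zeta,Q)^2/2\tau^2}d\zeta
=\bE\exp\sup_{q\in Q}\Big(\frac{\ip Gq}{\tau}-\frac{\|q\|^2}{2\tau^2}\Big).
\end{equation}
The first expression shows that $W_\tau$ is translation invariant and subadditive over unions.

\paragraph{Log-Concavity}
Marginals of log-concave functions are log-concave \citep{prekopa}. Gr\"unbaum's inequality states that a real random variable $Y$ with a log-concave density satisfies $\bP(Y\le\bE Y)\ge1/e$ \citep[Lemma~5.4]{lv}.

\section{Problem Setting}

Let $X\subset\bR^d$ be compact. \citet{furuya} consider
\begin{equation}\label{eq:source}
\min_{(\psi,\mu)\in S_1\times S'}\ \max_{\varphi\in S_2}\ \cK(\psi,\mu,\varphi),
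\end{equation}
where the predictors $S_1\subset\mathcal C(X)$, the distributions $S'\subset\cP(X)$ and the critics $S_2\subset\mathcal C(X)$ form compact convex sets. Each variable carries a norm induced by an inner product, and we understand compactness with respect to these norms.

Put $x=(\psi,\mu)$, $y=\varphi$, $\cU=S_1\times S'$ and $\cV=S_2$, and complete the inner product spaces. Then \eqref{eq:source} is an instance of
\begin{equation}\label{eq:problem}
\cK_*:=\min_{x\in\cU}\max_{y\in\cV}\cK(x,y),
\end{equation}
where $\cU$ and $\cV$ are nonempty compact convex subsets of Hilbert spaces. We write $\cH$ for the product space and $S:=\cU\times\cV$, and we assume that $S$ is not a single point. All iterates will belong to $S$.

We measure the quality of $\widehat z=(\widehat x,\widehat y)\in S$ by the duality gap
\[
\Gap(\widehat z):=\max_{y\in\cV}\cK(\widehat x,y)-\min_{x\in\cU}\cK(x,\widehat y).
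\]
Both $\cK(\widehat z)$ and $\cK_*$ lie between this minimum and this maximum. Hence the gap dominates $|\cK(\widehat z)-\cK_*|$, the error considered by \citet{furuya}.

\section{Minimax Analysis}

Section~\ref{sec:upper} defines the method and gives its rates. Section~\ref{sec:lower} shows that they are optimal.

\subsection{Upper bounds}\label{sec:upper}

We need only one assumption on the objective.

\begin{assumption}\label{ass}
The function $\cK:S\to\bR$ is continuous, convex in $x$ and concave in $y$. We can evaluate a map $F=(F_x,F_y):S\to\cH$ such that $F_x(x,y)$ is a subgradient of $\cK(\cdot,y)$ at $x$, and $F_y(x,y)$ is a subgradient of $-\cK(x,\cdot)$ at $y$.
\end{assumption}

The regularity of $F$ enters through
\[
\omega(\rho):=\sup\{\|F(z)-F(z')\|:\ z,z'\in S,\ \|z-z'\|\le\rho\}.
\]
Thus $\omega(\rho)\le2B$ if $\|F\|\le B$, and $\omega(\rho)\le L\rho$ if $F$ is $L$-Lipschitz. \citet{furuya} assume that $\cK$ is convex-concave and that its three partial differentials have uniformly bounded dual norms. By the Riesz representation, this gives Assumption~\ref{ass} with bounded $F$. We do not need their further assumption of smoothness in each variable.

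The method has two parameters: a scale $\tau>0$, and a nonempty compact convex subset $Q$ of a finite-dimensional subspace $E\subset\cH$. The set $Q$ serves as a coarse model of $S$. The iterates are not confined to it.

\begin{definition}\label{def:center}
For a nonempty compact convex set $A\subset S$ and $\zeta\in E$, let
\begin{equation}\label{eq:V}
V_A(\zeta):=\min_{q\in Q,\,u\in A}J(\zeta,q,u),\qquad
J(\zeta,q,u):=\frac{\|\zeta-q\|^2+\|u-q\|^2}{2\tau^2},
\end{equation}
and let $u_A(\zeta)$ be the $u$-component of the minimizer. The center of $A$ is
\[
z(A):=\frac{\int_Eu_A(\zeta)e^{-V_A(\zeta)}d\zeta}{\int_Ee^{-V_A(\zeta)}d\zeta}.
\]
\end{definition}

By strict convexity and compactness, the minimizer is unique and continuous in $\zeta$. Hence $z(A)$ is well defined and belongs to $A$.

\begin{definition}\label{def:method}
Put $\rho:=6\tau$ and $A_0:=S$. For $t=0,1,\dots$, as long as $A_t\ne\emptyset$, let
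\begin{align*}
z_t&:=z(A_t),\\
\bar z_t&\in\operatorname{argmin}\{\ip{F(z_t)}u:\ u\in S\cap\bB(z_t,\rho)\},\\
\varepsilon_t&:=2\rho\,\|F(\bar z_t)-F(z_t)\|,\\
A_{t+1}&:=\text{the closure of }\{u\in A_t:\ \ip{F(\bar z_t)}{\bar z_t-u}>\varepsilon_t\}.
\end{align*}
Let $T$ be the first index with $A_T=\emptyset$. The output is $\widehat z:=\sum_{t<T}\lambda_t\bar z_t$, where the probability vector $\lambda$ minimizes $\max_{u\in S}\sum_{t<T}\lambda_t\ip{F(\bar z_t)}{\bar z_t-u}$.
\end{definition}

The method evaluates $F$ twice per iteration and uses no knowledge of $B$, $L$ or $\omega$. The number of iterations is controlled by
\[
\Gamma(Q,\tau):=\log W_\tau(Q)+\frac{1}{2\tau^2}\max_{u\in S}\dist(u,Q)^2 .
\]

\begin{proposition}\label{prop:general}
Let Assumption~\ref{ass} hold. For every choice of $(Q,\tau)$, the method of Definition~\ref{def:method} satisfies
\[
T\le1+10\,\Gamma(Q,\tau),\qquad \Gap(\widehat z)\le2\rho\,\omega(\rho).
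\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Taking $Q$ to be a point recovers the classical rates. A better choice gives our main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $N\ge62$, and put $n:=\lfloor N/62\rfloor$. Let $\rho_N$ be any one of the following:
\begin{itemize}
\item[(i)] $\displaystyle\rho_N=C\,\frac{e_n(S)}{\sqrt n}\,\log\frac{2e_0(S)}{e_n(S)}$;
\item[(ii)] $\rho_N=C_\alpha R\,n^{-1/2-\alpha}$, if $e_k(S)\le Rk^{-\alpha}$ for all $k\ge1$, where $\alpha>0$ and $\alpha\ne1/2$;
\item[(iii)] $\displaystyle\rho_N=12\,\frac{\max\{e_n(S),d_n(S)\}}{\sqrt n}$.
\end{itemize}
Here $C$ is universal and $C_\alpha$ depends only on $\alpha$. Then there are parameters $(Q,\tau)$, independent of the objective, for which the method evaluates $F$ at most $N$ times and
\[
|\cK(\widehat z)-\cK_*|\le\Gap(\widehat z)\le2\rho_N\,\omega(\rho_N).
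\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $e_n(S)\to0$, part (i) gives $\rho_N=o(N^{-1/2})$ on every compact convex domain. We obtain the following rates, uniformly over each class of objectives.
\begin{itemize}
\item If $\|F\|\le B$, the gap is at most $4B\rho_N$. This is $o(N^{-1/2})$ in general and $O(N^{-1/2-\alpha})$ under (ii). This case contains the setting of \citet[Theorem~10]{furuya}.
\item If $F$ is $L$-Lipschitz, the gap is at most $2L\rho_N^2$. This is $o(N^{-1})$ in general and $O(N^{-1-2\alpha})$ under (ii).
\item If $F$ is H\"older continuous with exponent $\nu$, the gap is $O(N^{-(1+\nu)(1/2+\alpha)})$ under (ii).
\end{itemize}
For $\alpha=1/2$, part (i) gives $\rho_N=O(\log N/N)$. Part (iii) removes the logarithm if also $d_n(S)=O(n^{-1/2})$.

\subsection{Lower bounds}\label{sec:lower}

Consider deterministic methods that know $S$, observe $(\cK,F)$ at $N$ adaptively chosen points of $S$, and return a point $\widehat z\in S$. Let $\cE_N^0(B)$ be the infimum, over such methods, of the worst-case error $|\cK(\widehat z)-\cK_*|$ under Assumption~\ref{ass} with $\|F\|\le B$. Define $\cE_N^1(L)$ in the same way for $L$-Lipschitz $F$.

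\begin{theorem}\label{thm:lower}
For $N\ge1$ and $k=2N+2$,
\[
\cE_N^0(B)\ge\frac{B\max\{m_k(\cU),m_k(\cV)\}}{\sqrt{N+1}},\qquad
\cE_N^1(L)\ge\frac{L\,m_k(\cU)\,m_k(\cV)}{12(N+1)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Above the exponent $1/2$, the entropy numbers alone give the required bound on $m_k$.

\begin{proposition}\label{prop:geometry}
Let $A\subset\cH$ be compact and convex, with $e_n(A)\asymp n^{-\alpha}$ for some $\alpha>1/2$. Then there is $c>0$ such that $m_k(A)\ge ck^{-\alpha}$ for all $k\ge1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

Combining Theorem~\ref{thm:main}(ii), (iii) with these two statements determines the optimal rates.

\begin{corollary}\label{cor}
Assume one of the following:
\begin{itemize}
\item[(a)] $\alpha>1/2$ and $e_n(\cU)\asymp e_n(\cV)\asymp n^{-\alpha}$;
\item[(b)] $\alpha>0$, and both sets satisfy $\max\{e_n,d_n\}\le Cn^{-\alpha}$ and $m_n\ge cn^{-\alpha}$.
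\end{itemize}
Then, as $N\to\infty$, with constants depending only on the domain,
\[
\cE_N^0(B)\asymp B\,N^{-1/2-\alpha},\qquad \cE_N^1(L)\asymp L\,N^{-1-2\alpha}.
\]
The same holds for the duality gap. For the first relation, the lower estimate on $e_n$ or $m_n$ is needed for only one of the two sets.
\end{corollary}

The unit ball of $H^s([0,1]^d)$ is an ellipsoid in $L^2$ with $\alpha=s/d$. Taking $\cV$ to be a point, we see that Lipschitz convex minimization over this ball has the exact rate $N^{-1/2-s/d}$ for every $s>0$.

\section{Examples for GANs and UDAs}\label{sec:examples}

Let $X$ be the closed unit ball of $\bR^d$, and write $H^s$ for the Sobolev space on its interior. Let $\nu_0\in\cP(X)$ be the target distribution, and let $f^\star:\bR\to\bR$ be convex and of class $C^2$. For instance, $f^\star(t)=t$ corresponds to an integral probability metric, and $f^\star(t)=t+t^2/4$ to the Pearson divergence.

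\subsection{GANs with Lipschitz discriminators}

Let $\cU$ consist of the probability measures whose densities are bounded by a fixed constant, with the dual norm of $H^1$, and assume $\nu_0\in\cU$. Let $\cV$ consist of the $1$-Lipschitz functions $\varphi$ with $|\varphi|\le1$, with the $L^2$ norm. Put
\[
\cK_1(\mu,\varphi):=\int\varphi\,d\mu-\int f^\star(\varphi)\,d\nu_0 .
\]

\begin{proposition}\label{prop:gan}
The objective $\cK_1$ satisfies Assumption~\ref{ass} with bounded $F$, and the method attains $\Gap(\widehat z)=O(N^{-1/2-1/d})$. On this domain, $\cE^0_N(B)\asymp BN^{-1/2-1/d}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\subsection{UDAs over all probability measures}

Fix an integer $s>d/2$. Then $H^s$ is a reproducing kernel Hilbert space, and its dual norm $\|\cdot\|_\star$ is a maximum mean discrepancy. In \eqref{eq:source}, let $S'=\cP(X)$ with this norm. Let $S_1=S_2$ be the closed unit ball of $H^{2s}$, with the norm of $H^s$. For $\psi_0\in H^s$, consider the following Sobolev version of the example of \citet{furuya}:
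\[
\cK_2(\psi,\mu,\varphi):=\frac12\int(\psi-\psi_0)^2d\mu+\frac\gamma2\|\psi\|_{H^s}^2+\frac\gamma2\|\mu\|_\star^2+\int\varphi\,d\mu-\int f^\star(\varphi)\,d\nu_0 .
\]

\begin{proposition}\label{prop:uda}
For sufficiently large $\gamma$, the objective $\cK_2$ satisfies Assumption~\ref{ass} with Lipschitz $F$, and the method attains $\Gap(\widehat z)=O(N^{-1-2s/d})$. On this domain, $\cE^1_N(L)\asymp LN^{-1-2s/d}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\subsection{Interpretations of the rates}

\citet{furuya} read stabilization techniques, such as spectral normalization \citep{miyato}, as conditions that ensure convergence. Our results give such constraints a quantitative role as well: they reduce the entropy of the domain, and this improves the exponent. Note that the lower bounds concern a class of objectives on a domain. An individual objective may be easier.

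\section{Conclusion}

On every compact convex subset of a Hilbert space, convex-concave problems can be solved with asymptotically fewer gradient evaluations than the classical bounds require. Under the conditions of Corollary~\ref{cor}, we determined the optimal rates up to constants.

We have not decided whether a logarithm is necessary for general domains with $\alpha=1/2$. We also leave open the optimal rate for Lipschitz gradients when the players have different exponents, and for the intermediate class of objectives that are smooth in each variable separately. The nonconvex-concave setting of \citet{furuya} is not treated here.

\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

With $m=\dim E$, define the potential
\[
\Phi(A):=(2\pi\tau^2)^{-m/2}\int_Ee^{-V_A(\zeta)}d\zeta .
\]
The key step is an inequality of Gr\"unbaum type. The distribution of $u_A(\zeta)$ need not be log-concave, so we compare each of its smoothed one-dimensional marginals with a log-concave density.

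\begin{lemma}\label{lem:cut}
Let $A'\subset A\subset S$ be nonempty compact convex sets with $\dist(z(A),A')\ge6\tau$. Then $\Phi(A')\le\frac9{10}\Phi(A)$.
\end{lemma}

\begin{proof}
By scaling we may assume $\tau=1$. Write $z=z(A)$. Projecting $z$ onto $A'$ gives a unit vector $v$ with $\ip v{u-z}\ge6$ for all $u\in A'$. Let $\zeta$ be random with density proportional to $e^{-V_A}$, and put $\xi=\xi(\zeta):=\ip v{u_A(\zeta)-z}$. Then $\xi$ is bounded and $\bE\xi=0$.

For fixed $\zeta$, expand $J$ around its minimizer on $Q\times A$. The linear term is nonnegative on $Q\times A$. The quadratic term is $\frac12(\|\delta q\|^2+\|\delta u-\delta q\|^2)\ge\frac14\|\delta u\|^2$. Hence
\begin{equation}\label{eq:growth}
J(\zeta,q,u)\ge V_A(\zeta)+\tfrac14\|u-u_A(\zeta)\|^2,\qquad(q,u)\in Q\times A .
\end{equation}

First, we construct a log-concave density on $\bR$. For $s\in\bR$, let
\[
\widetilde V(\zeta,s):=\min_{q\in Q,\,u\in A}\Big\{J(\zeta,q,u)+\tfrac14\big(s-\ip v{u-z}\big)^2\Big\}.
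\]
This is a partial minimum of a jointly convex function, so it is convex in $(\zeta,s)$. We have
\begin{equation}\label{eq:sandwich}
V_A(\zeta)+\tfrac18(s-\xi)^2\le\widetilde V(\zeta,s)\le V_A(\zeta)+\tfrac14(s-\xi)^2 .
\end{equation}
The upper bound follows by inserting the minimizer of \eqref{eq:V}. For the lower bound, put $\delta=\ip v{u-u_A(\zeta)}$ and use \eqref{eq:growth} with $\delta^2+(s-\xi-\delta)^2\ge\frac12(s-\xi)^2$.

By Pr\'ekopa's theorem, $\widetilde p(s):=\int e^{-\widetilde V(\zeta,s)}d\zeta\big/\int e^{-V_A(\zeta)}d\zeta$ is log-concave. Let $g$ be a standard Gaussian variable independent of $\zeta$. Let $p_1$ and $p_2$ be the densities of $\xi+\sqrt2g$ and $\xi+2g$. Then \eqref{eq:sandwich} gives $\sqrt{4\pi}\,p_1\le\widetilde p\le\sqrt{8\pi}\,p_2$. In particular $\sqrt{4\pi}\le\int\widetilde p\le\sqrt{8\pi}$, so the log-concave density $p:=\widetilde p/\int\widetilde p$ satisfies
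\begin{equation}\label{eq:densities}
p_1\le\sqrt2\,p\le2p_2 .
\end{equation}

Second, we show that $\xi\le3$ with constant probability. Choose $s_0$ with $\int_{-\infty}^{s_0}p=1/\sqrt2$. Then $p_0:=\sqrt2\,p\,\mathbf 1_{(-\infty,s_0]}$ is a log-concave density. By \eqref{eq:densities}, $(s-s_0)(p_0(s)-p_1(s))\le0$ for all $s$. Integrating shows that the mean of $p_0$ is at most the mean of $p_1$, which is zero. Gr\"unbaum's inequality and \eqref{eq:densities} now give
\[
\bP(\xi+2g\le0)\ge\frac12\int_{-\infty}^0p_0\ge\frac1{2e}.
\]
Therefore $\bP(\xi\le3)\ge\frac1{2e}-\bP(g<-\frac32)>0.117$.

Finally, if $\xi(\zeta)\le3$, then $\|u-u_A(\zeta)\|\ge3$ for every $u\in A'$. In that case \eqref{eq:growth} gives $V_{A'}(\zeta)\ge V_A(\zeta)+9/4$. Since $V_{A'}\ge V_A$ everywhere,
\[
\frac{\Phi(A')}{\Phi(A)}=\bE\,e^{V_A(\zeta)-V_{A'}(\zeta)}\le1-0.117\,(1-e^{-9/4})<\frac9{10}.\qedhere
\]
\end{proof}

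\begin{proof}[Proof of Proposition~\ref{prop:general}]
The sets $A_t$ are nested, compact and convex. For $u\in S\cap\bB(z_t,\rho)$, the choice of $\bar z_t$ gives
\[
\ip{F(\bar z_t)}{\bar z_t-u}\le\ip{F(\bar z_t)-F(z_t)}{\bar z_t-u}\le\varepsilon_t .
\]
Hence $\dist(z_t,A_{t+1})\ge\rho=6\tau$ whenever $A_{t+1}\ne\emptyset$, and Lemma~\ref{lem:cut} applies.

Let $r=\max_{u\in S}\dist(u,Q)$. Since $V_S(\zeta)\ge\dist(\zeta,Q)^2/2\tau^2$, we have $\Phi(S)\le W_\tau(Q)$. If $A_t\ne\emptyset$, choose $u\in A_t$ and $q\in Q$ with $\|u-q\|\le r$. Then $V_{A_t}(\zeta)\le(\|\zeta-q\|^2+r^2)/2\tau^2$, and so
\[
e^{-r^2/2\tau^2}\le\Phi(A_t)\le e^{-t/10}\,W_\tau(Q).
\]
Thus $A_t\ne\emptyset$ implies $t\le10\Gamma(Q,\tau)$, which proves the bound on $T$.

Every $u\in S$ lies in $A_t\setminus A_{t+1}$ for some $t<T$. For this $t$, we have $\ip{F(\bar z_t)}{\bar z_t-u}\le\varepsilon_t\le2\rho\omega(\rho)$. By the minimax theorem \citep{sion}, the weights $\lambda$ satisfy
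\[
\max_{u\in S}\sum_{t<T}\lambda_t\ip{F(\bar z_t)}{\bar z_t-u}
=\max_{u\in S}\min_{t<T}\ip{F(\bar z_t)}{\bar z_t-u}\le2\rho\,\omega(\rho).
\]
Write $\bar z_t=(\bar x_t,\bar y_t)$ and $u=(x,y)$. Jensen's inequality and the subgradient inequalities give
\[
\cK(\widehat x,y)-\cK(x,\widehat y)\le\sum_{t<T}\lambda_t\big(\cK(\bar x_t,y)-\cK(x,\bar y_t)\big)\le\sum_{t<T}\lambda_t\ip{F(\bar z_t)}{\bar z_t-u}.
\]
Maximizing over $u$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first reduce the estimate of $\Gamma$ to local Gaussian widths.

\begin{lemma}\label{lem:wills}
Let $r>0$ and $\Lambda\ge1$. Suppose that every point of $S$ is within distance $r$ of $Q$. Suppose also that $Q$ is covered by at most $2^n$ balls $\bB(a,r)$ with $a\in Q$, each satisfying $w(Q\cap\bB(a,r))\le\Lambda r\sqrt n$. Then $\Gamma(Q,\tau)\le3n$ for $\tau=\Lambda r/\sqrt n$.
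\end{lemma}

\begin{proof}
Note that $r^2/2\tau^2\le n/2$. By translation invariance, \eqref{eq:wills} and (G2),
\[
\log W_\tau(Q\cap\bB(a,r))\le\frac{\Lambda r\sqrt n}\tau+\frac{r^2}{2\tau^2}\le\frac{3n}2 .
\]
Subadditivity gives $\Gamma(Q,\tau)\le n\log2+3n/2+n/2\le3n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under the hypotheses of Lemma~\ref{lem:wills}, Proposition~\ref{prop:general} gives $2T\le2+60n\le N$ and $\rho=6\Lambda r/\sqrt n$. Since $\omega$ is nondecreasing, it remains to choose $Q$, $r$ and $\Lambda$ with $\rho\le\rho_N$.

\medskip
(i) Let $r=e_n(S)$. Let $\Sigma\subset S$ be an $r$-net with $|\Sigma|\le2^n$, and put $Q=\conv\Sigma$. Let $\pi:S\to\Sigma$ be a nearest point map, and let $\ell=\lceil2\log_2(e_0(S)/r)\rceil$. Fix $a\in\Sigma$ and define
\begin{align*}
D_1&:=\{\tfrac12(\sigma+\sigma')-\sigma'':\ \sigma,\sigma',\sigma''\in\Sigma\}\cap\bB(0,2r),\\
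D_2&:=\{0\}\cup\{(\sigma-a)/\|\sigma-a\|:\ \sigma\in\Sigma\setminus\{a\}\}.
\end{align*}
A point $q\in Q\cap\bB(a,r)$ is the mean of a $\Sigma$-valued random variable. Let $Y_j$ be the average of $2^j$ independent copies of that variable. Since $\pi(Y_0)=Y_0$,
\[
q-a=\sum_{j=0}^{\ell-1}\big(\bE\pi(Y_j)-\bE\pi(Y_{j+1})\big)+\bE\big(\pi(Y_\ell)-a\big).
\]
If $Y_j'$ is an independent copy of $Y_j$, the $j$-th summand is the mean of
\[
\tfrac12\big(\pi(Y_j)+\pi(Y_j')\big)-\pi\big(\tfrac12(Y_j+Y_j')\big).
\]
This vector belongs to $D_1$, because $\pi$ moves each point by at most $r$. Next, $\bE\|Y_\ell-q\|^2\le2^{-\ell}e_0(S)^2\le r^2$. Hence $\bE\|\pi(Y_\ell)-a\|\le3r$, and the last term belongs to $3r\conv D_2$. We have shown that
\[
(Q\cap\bB(a,r))-a\subset\ell\conv D_1+3r\conv D_2 .
\]
Since $|D_1|\le2^{3n}$ and $|D_2|\le2^n$, (G1) gives
\[
w(Q\cap\bB(a,r))\le2r\ell\sqrt{6n}+3r\sqrt{2n}\le5(\ell+1)r\sqrt n .
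\]
Thus we may take $\Lambda=5(\ell+1)\le C\log(2e_0(S)/r)$.

\medskip
(ii) Let $r=Rn^{-\alpha}$, and choose $\Sigma$ and $Q$ as in (i). The hypothesis gives $h(S,t)\le1+n(r/t)^{1/\alpha}$ for all $t>0$. If $\alpha>1/2$, then (G3) yields
\[
w(Q\cap\bB(a,r))\le C\int_0^r\Big(1+\sqrt n\,(r/t)^{1/(2\alpha)}\Big)dt\le C_\alpha r\sqrt n .
\]
Now let $\alpha<1/2$. Every segment in $S$ is covered by two balls of radius $R$, so $S$ has diameter at most $4R$. The second upper bound in (G3) yields
\[
w(Q)=w(\Sigma)\le Cr\sqrt n+C\int_r^{4R}\Big(1+\sqrt n\,(r/t)^{1/(2\alpha)}\Big)dt\le C_\alpha r\sqrt n ,
\]
where we used $R=rn^\alpha\le r\sqrt n$. In both cases, $\Lambda$ depends only on $\alpha$.

\medskip
(iii) Let $r=2\max\{e_n(S),d_n(S)\}$. Choose a subspace $E$ of dimension at most $n$ that is within distance $r$ of every point of $S$. Let $Q$ be the orthogonal projection of $S$ onto $E$. The projection of an $r$-net of $S$ is an $r$-net of $Q$, and $w(E\cap\bB(a,r))\le r\sqrt n$ for $a\in E$. Thus we may take $\Lambda=1$.
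\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $n=N+1$, so that $k=2n$. Fix a method, denote its queries by $(x_t,y_t)$ for $1\le t\le N$, and denote its output by $(x_n,y_n)$. We may assume that the bound to be proved is positive. For $0<r_1<m_k(\cU)$, there is a $1$-Lipschitz affine map $\xi$ into $\bR^k$ with $\xi(\cU)\supset\bB(0,r_1)$.

We choose orthonormal vectors $v_1,\dots,v_n\in\bR^k$ during the run. Once $x_t$ is known, we take $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $\xi(x_1),\dots,\xi(x_t)$. This is possible because $2t-1<k$. The coordinates $a_i(x):=\ip{v_i}{\xi(x)}$ then satisfy
\begin{equation}\label{eq:hidden}
a_i(x_t)=0\qquad\text{for all }i\ge t .
\end{equation}
Moreover, $(a_1,\dots,a_n)$ takes on $\cU$ every value of norm at most $r_1$. For the objectives below, the reply to query $t$ does not depend on the vectors chosen later. Hence the constructed run is the run of the method on the final objective.

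\emph{Bounded gradients.} Let $\cK(x,y)=B\max_{i\le n}a_i(x)$. Let $F=(B\nabla a_i,0)$, where $i$ is the smallest maximizing index. By \eqref{eq:hidden}, this index is at most $t$ at $x_t$, and the reply depends only on $v_1,\dots,v_t$. At the output, $\cK\ge Ba_n(x_n)=0$. On the other hand, the choice $a_i=-r_1/\sqrt n$ for all $i$ shows that $\cK_*\le-Br_1/\sqrt n$. Let $r_1\uparrow m_k(\cU)$. Exchanging the players and changing the sign of $\cK$ gives the bound with $m_k(\cV)$.

\emph{Lipschitz gradients.} For $0<r_2<m_k(\cV)$, construct coordinates $b_1,\dots,b_n$ on $\cV$ in the same way, so that $b_i(y_t)=0$ for $i\ge t$. After exchanging the players if necessary, assume $r_2\le r_1$. With the constant $a_0:=r_1/\sqrt n$, define
\[
\cK^\theta:=\frac L3\Big(\sum_{i=1}^nb_i(a_{i-1}-a_i)+\frac\theta2a_n^2\Big),\qquad\theta\in\{0,r_2/r_1\}.
\]
Both functions are convex-concave. The bilinear form inside the parentheses has norm at most $2$, and $\theta\le1$. Hence their gradient maps $F$ are $L$-Lipschitz.

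All partial derivatives vanish when $a_i=a_0$ and $b_i=\theta a_0$ for every $i$. These two vectors have norms $r_1$ and $\theta r_1\le r_2$, so they are realized by a point of $S$. That point is a saddle point, and the optimal value is $L\theta a_0^2/6$. The two optimal values therefore differ by $Lr_1r_2/(6n)$.

At $(x_t,y_t)$, the partial derivatives with respect to $a_i$ and $b_i$ vanish for $i>t$, and $a_n=0$. So the reply depends neither on the later vectors nor on $\theta$. The method thus returns the same point for both objectives, and they agree at that point because $a_n(x_n)=0$. For one of them the error is at least $Lr_1r_2/(12n)$. Let $r_1$ and $r_2$ increase to their limits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:geometry}}\label{app:geometry}

We use the following form of the Dvoretzky--Milman argument.

\begin{lemma}\label{lem:ball}
Let $A$ be compact and convex, and let $P$ be an orthogonal projection of rank at most $C_1n$. Suppose that a set $A'\subset PA$ lies in a ball of radius $s$ and satisfies $w(A')\ge c_1s\sqrt n$. Then $m_k(A)\ge cs$ for $1\le k\le cn$, where $c>0$ depends only on $c_1$ and $C_1$.
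\end{lemma}

\begin{proof}
We may take the center $a$ of the ball in the range of $P$. Let $\Xi$ be a standard Gaussian matrix from this range to $\bR^k$. If $c$ is small, (G4) gives
\[
\bE\inf_{\|y\|=1}\sup_{u\in A'}\ip{\Xi(u-a)}y\ge c_1s\sqrt n-Cs\sqrt k>cs\,\bE\|\Xi\| .
\]
So for some $\Xi\ne0$ the infimum exceeds $cs\|\Xi\|$. By separation, the compact convex set $\Xi PA$ contains $\bB(\Xi a,cs\|\Xi\|)$. Take $\Pi=\Xi P/\|\Xi\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Put $p=1/\alpha<2$ and $\beta=1-p/2\in(0,1)$. Below, $s>0$ is sufficiently small, and the constants may depend on $A$ but not on $s$. The hypothesis gives $h(A,s)\asymp s^{-p}$. The set $D=A-A$ is compact, convex and symmetric. Since $h(A,s)\le h(D,s)\le2h(A,s/2)$, we also have $h(D,s)\asymp s^{-p}$. Write $D_s=D\cap\bB(0,s)$ and $n=s^{-p}$, so that $s^\beta=s\sqrt n$.

\emph{Step 1: $w(D_s)\asymp s^\beta$.} The upper bound follows from Dudley's inequality. For the lower bound, fix $\eta>0$ so small that $h(D,\eta s)-h(D,s)\ge n$ for all small $s$. Then some $a\in D$ satisfies $h(D\cap\bB(a,s),\eta s)\ge n$. Since $\frac12((D\cap\bB(a,s))-a)\subset D_s$, Sudakov's inequality gives $w(D_s)\ge cs\sqrt n$.

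\emph{Step 2: a matrix with large trace.} Choose a finite-dimensional subspace $E_0$ with $w(D_s\cap E_0)\ge c_0s\sqrt n$, and put $\sigma=s/(c_0\sqrt n)$. For $g\in E_0$, let $u(g)$ be the metric projection of $\sigma g$ onto $D_s\cap E_0$. It maximizes $\ip gu-\|u\|^2/2\sigma$ over this set. Hence, for a standard Gaussian vector $G$ in $E_0$,
\[
\tfrac12c_0s\sqrt n=c_0s\sqrt n-\frac{s^2}{2\sigma}\le\bE\ip G{u(G)}\le w(D_s)\le Cs\sqrt n .
\]
The map $u$ is the $\sigma$-Lipschitz gradient of a convex function. By Gaussian integration by parts, $M:=\bE[u(G)G^{\mathsf T}]=\bE\nabla u(G)$ is symmetric, and
\begin{equation}\label{eq:trace}
0\preceq M\preceq\sigma I,\qquad\tr M\asymp s^\beta\asymp n\sigma .
\end{equation}

\emph{Step 3: $\tr M^2\ge cs^2$.} Fix an integer $\ell>1/\beta$ and distinct numbers $t_1,\dots,t_\ell\in(0,1]$. Solving a Vandermonde system gives $\gamma_1,\dots,\gamma_\ell$ such that, for $0\le j<\ell$, the sum $\sum_i\gamma_it_i^j$ equals $1$ if $j=1$ and $0$ otherwise. Put $\kappa=\sum_i|\gamma_i|\ge1$.

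For $\theta\in(0,1)$, the Ornstein--Uhlenbeck operator $O_\theta u(g)=\bE u(\theta g+\sqrt{1-\theta^2}\,G)$ multiplies the Hermite component of degree $j$ by $\theta^j$. The component of $u$ of degree one is $g\mapsto Mg$. Let
\[
v:=\kappa^{-1}\sum_i\gamma_i\,O_{\theta t_i}u .
\]
This map takes values in $D\cap E_0$, by symmetry and convexity. It is obtained from $u$ by multiplying degree one by $\theta/\kappa$, the other degrees below $\ell$ by zero, and the remaining degrees by numbers of modulus at most $\theta^\ell$. Therefore
\[
\bE\ip G{v(G)}=\frac\theta\kappa\tr M,\qquad\bE\|v(G)\|^2\le\theta^2\tr M^2+\theta^{2\ell}s^2 .
\]
Suppose that $\tr M^2\le\theta^{2\ell-2}s^2$, where $\theta\le1/2$. Then $\bE\|v(G)\|^2\le t^2$ for $t=2\theta^\ell s\le s$. Since $v/\max\{1,\|v\|/t\}$ belongs to $D_t\cap E_0$, the Cauchy--Schwarz inequality, (G2) and Step~1 give
\[
\bE\ip G{v(G)}\le\bE\Big[\max\{1,\|v(G)\|/t\}\sup_{q\in D_t\cap E_0}\ip Gq\Big]\le\sqrt2\,\big(w(D_t)+t\big)\le Ct^\beta .
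\]
With \eqref{eq:trace}, this yields $\theta\le C\theta^{\ell\beta}$, where $C$ is independent of $\theta$ and $s$. Since $\ell\beta>1$, this fails for a sufficiently small fixed $\theta$. For that $\theta$, we conclude that $\tr M^2>\theta^{2\ell-2}s^2$.

\emph{Step 4: a projection of rank $O(n)$.} The eigenvalues of $M$ lie in $[0,\sigma]$. Their sum is at most $Cn\sigma$, and the sum of their squares is at least $cn\sigma^2$. For a small fixed $\eta_1$, the eigenvalues below $\eta_1\sigma$ therefore contribute at most half of the sum of squares. Let $P$ be the orthogonal projection onto the span of the other eigenvectors. Its rank is at most $Cn$, and
\[
w(PD_s)\ge\bE\ip G{Pu(G)}=\tr(PM)\ge\frac{\tr M^2}{2\sigma}\ge cs\sqrt n .
\]

\emph{Step 5: return to $A$.} Covering $PD_s$ by balls of radius $\eta_2s$ centered in it, we get from (G1)
\[
w(PD_s)\le s\sqrt{2h(PD_s,\eta_2s)}+\eta_2s\sqrt{Cn}.
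\]
For a small fixed $\eta_2$, it follows that $h(PD,\eta_2s)\ge4c_2n$ with some $c_2>0$. Hence $h(PA,\eta_2s/2)\ge2c_2n$. Fix $C_2$ so large that $h(PA,C_2s)\le h(A,C_2s)\le c_2n$ for all small $s$. Then some set $A'=PA\cap\bB(a,C_2s)$ satisfies $h(A',\eta_2s/2)\ge c_2n$, and Sudakov's inequality gives $w(A')\ge cs\sqrt n$.

By Lemma~\ref{lem:ball}, $m_k(A)\ge cs$ whenever $k\le cs^{-p}$. Taking $s=(c/k)^\alpha$ proves the claim for large $k$. The remaining values follow because $m_k(A)$ is nonincreasing.
\end{proof}

\section{Proofs in Section~\ref{sec:examples}}\label{app:examples}

We use the following facts from \citet[Section~3.3]{et}. Let $\Omega\subset\bR^d$ be an open ball, let $1\le p\le2$ and $1\le q\le\infty$, and let $s_1-s_2>d(1/p-1/2)$. Then the unit ball of the Besov space $B^{s_1}_{p,q}(\Omega)$ has entropy numbers of order $n^{-(s_1-s_2)/d}$ in $H^{s_2}(\Omega)$. For $B^{s_1}_{2,2}=H^{s_1}$, the singular values of the embedding have the same order.

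\begin{proof}[Proof of Proposition~\ref{prop:gan}]
Both sets are closed and convex. The embedding $H^1\to L^2$ and its adjoint have singular values of order $n^{-1/d}$. Hence $\cU$ and $\cV$ lie in ellipsoids with semi-axes of this order. In particular they are compact, and $\max\{e_n(S),d_n(S)\}=O(n^{-1/d})$.

The objective is linear in $\mu$ and concave in $\varphi$. Its differential in $\mu$ has norm $\|\varphi\|_{H^1}\le C$. Its gradient in $\varphi$ is the density of $\mu-(f^\star)'(\varphi)\nu_0$, which is bounded in $L^2$. Thus $F$ is bounded, and Theorem~\ref{thm:main}(iii) gives the upper bounds.

For the lower bound, choose $n$ disjoint balls in $X$ with centers $x_i$ and radius $\delta\asymp n^{-1/d}$. The functions $(\delta-|x-x_i|)_+$ are orthogonal in $L^2$, with equal norms of order $\delta/\sqrt n$. Their combinations with coefficients in $[-1,1]$ form a cube in $\cV$. This cube has radius of order $\delta$ and Gaussian width of order $\delta\sqrt n$. Lemma~\ref{lem:ball} gives $m_k(\cV)\ge ck^{-1/d}$, and Theorem~\ref{thm:lower} applies.
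\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uda}]
Since $s>d/2$, the space $H^s$ is an algebra and embeds into $\mathcal C(X)$. The second derivative of $\cK_2$ in a direction $(\eta,\chi)$ of the variables $(\psi,\mu)$ is
\[
\int\eta^2d\mu+2\int(\psi-\psi_0)\eta\,d\chi+\gamma\|\eta\|_{H^s}^2+\gamma\|\chi\|_\star^2 .
\]
On $S$, the second term is at least $-2C\|\eta\|_{H^s}\|\chi\|_\star$. Hence $\cK_2$ is convex in $(\psi,\mu)$ for $\gamma\ge C$. It is concave in $\varphi$. The first four terms of $\cK_2$ are continuous polynomials on $\cH$, so their gradients are Lipschitz on bounded sets. The same holds for the last term, because $f^\star\in C^2$ and $\|\varphi\|_\infty\le C\|\varphi\|_{H^s}$.

The three sets are closed and convex, and $e_n(S_1)=e_n(S_2)\asymp n^{-s/d}$. It remains to show that $e_n(\cP(X))\asymp n^{-s/d}$. Let $\Omega$ be an open ball containing $X$. Probability measures on $X$ form a bounded subset of $B^0_{1,\infty}(\Omega)$. For signed measures supported in $X$, the norms $\|\cdot\|_\star$ and $\|\cdot\|_{H^{-s}(\Omega)}$ are equivalent, by Sobolev extension and multiplication with a cutoff function. This gives the upper bound.

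For the lower bound, fix a smooth bump function with integral zero and supremum norm one. Let $b_1,\dots,b_n$ be translated and dilated copies of it, supported in disjoint balls of radius $\delta\asymp n^{-1/d}$ in $X$. Every $g\ne0$ in their span satisfies $\|g\|_{H^s}\le C\delta^{-s}\|g\|_{L^2}$. Consequently,
\[
\|g\|_\star\ge\|g\|_{L^2}^2/\|g\|_{H^s}\ge c\delta^s\|g\|_{L^2}.
\]
By the Gilbert--Varshamov bound, there are $2^{cn}$ sign vectors $\epsilon$, any two of which differ in at least $n/4$ places. The corresponding probability densities $(1+\sum_i\epsilon_ib_i)/\mathrm{vol}(X)$ are $c\delta^s$-separated in $\|\cdot\|_\star$. Hence $e_n(\cP(X))\ge cn^{-s/d}$.

Thus $e_n(\cU)\asymp e_n(\cV)\asymp n^{-s/d}$ with $s/d>1/2$. The claims follow from Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor}(a).
\end{proof}

\end{document}
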